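\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pj}{\mathcal{P}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Continuity Argument for Algebraic Consistency in Gaussian Conditional Random Fields with Latent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frot, Jostins and McVean estimate a Gaussian conditional random field with latent variables by a sparse plus low-rank penalised likelihood. Their main theorem says that, under incoherence, irrepresentability and signal strength conditions, the estimator recovers the signs of the sparse part and the rank of the low-rank part. We give a short proof with the same sample size scaling, error rate and probability. It studies the minimiser directly, using one linear system, one inner product and the intermediate value theorem. It needs no fixed-point theorem, no rank-constrained program and no chart of the low-rank variety. Two points of the statement have to be made precise. We impose the Fisher information conditions on the actual parameter space, whose upper block is symmetric, in the norms induced on that space; an example shows that this symmetry cannot be ignored. We also let the constant in the singular value condition depend on the ratio between the smallest non-zero singular values of the low-rank part and of its upper block.
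\end{abstract}

\section{Introduction}

Graphical models are often fitted to outputs that depend both on measured inputs and on factors that were never recorded. For this situation, \citet{FJM}, henceforth FJM, proposed to split the parameter of a Gaussian conditional random field into a sparse matrix, which carries the graph, and a low-rank matrix, which carries the hidden factors. Their Theorem~1 states that both structures are recovered with high probability.

Such results are hard to prove because the set of matrices of a given rank is curved. The tangent space at the estimate is not known in advance, so the usual lasso argument, which first solves the problem on the true support, has no direct counterpart. The closest existing proofs construct a solution of the correct rank by nonlinear means and then verify that it is optimal.

Here we avoid that construction. We show that a minimiser which is moderately close to the truth has the correct structure and is in fact twice as close. A whole range of errors is thus forbidden. We then deform the objective into a quadratic centred at the truth. The minimiser moves continuously during the deformation, so its error never crosses the forbidden range.

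We prove the theorem in the form displayed by FJM, under incoherence and irrepresentability conditions and with explicit constants. FJM take these conditions from \citet{CPW}, henceforth CPW, and leave their precise form and the values of the constants to a supplement that was not available to us. We therefore state CPW's conditions in full, in the norms induced on FJM's parameter space. One of our constants, $Q_4$, depends on a ratio $\kappa$ of singular values, which serves to keep the upper block of the low-rank estimate positive semi-definite. Section~\ref{sec:theory} explains both choices. Complete proofs follow the discussion.

\section{Problem Statement}

\subsection{Setup}

There are $m$ inputs $Y_Z$, $p$ outputs $Y_X$ and some hidden variables. For $A\in\R^{(p+m)\times p}$, write $A=(A_X;A_{ZX})$ for its upper $p\times p$ and lower $m\times p$ blocks. The parameters lie in
\[
\E=\{A\in\R^{(p+m)\times p}: A_X=A_X^T\}.
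\]
We use the trace inner product. The orthogonal projection onto $\E$, denoted $\sym$, symmetrises the upper block and satisfies $\norm{\sym A}_2\le\sqrt2\norm{A}_2$. The norms $\norm{\cdot}_2$ and $\norm{\cdot}_*$ are spectral and nuclear, while $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ are entrywise.

Marginalising the hidden variables gives the parameter $\Theta^*=S^*-L^*$, where
\[
S^*=(M^*_X;M^*_{ZX}),\qquad L^*=(M^*_{XH};M^*_{ZH})\,{M^*_H}^{-1}{M^*_{XH}}^T,
\]
and $M_X^*$, $M_H^*$, $\Theta_X^*$ are positive definite. We condition on the inputs throughout and observe $n$ independent samples
\begin{equation}\label{model}
Y_X\mid Y_Z\sim\mathcal N(-B^TY_Z,\Sigma),\qquad \Sigma={\Theta_X^*}^{-1},\quad B=\Theta^*_{ZX}\Sigma .
\end{equation}
The matrices $L^*$ and $L_X^*\succeq0$ have the same kernel, that of ${M^*_{XH}}^T$, and so the same rank $r$. We take $r\ge1$, since otherwise the tuning parameter in Theorem~\ref{main} is undefined. Let $\sigma$ and $\sigma_X$ be their smallest non-zero singular values, and put $\kappa=\sigma/\sigma_X$. Let $\theta$ be the smallest magnitude of a non-zero entry of $S^*$.

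In terms of the sample second moments, the negative log-likelihood is
\[
f(\Theta)=-\log\det\Theta_X+\Tr(\Sigma_X^n\Theta_X)+2\Tr(\Sigma^n_{ZX}\Theta_{ZX}^T)+\Tr(\Theta_X^{-1}\Theta_{ZX}^T\Sigma_Z^n\Theta_{ZX}).
\]
FJM's estimator $(\hat S,\hat L)$ minimises
\begin{equation}\label{est}
F(S,L)=f(S-L)+\lambda_n(\gamma\norm{S}_1+\norm{L}_*)
\end{equation}
over $S,L\in\E$ with $S_X-L_X\succ0$ and $L_X\succeq0$.

\subsection{Goal}

We want to show that $\hat S$ has the signs of $S^*$, that $\hat L$ has rank $r$, and that the error is of order $\lambda_n$ in the norm
\[
g_\gamma(A,A')=\max\big(\norm{A}_\infty/\gamma,\ \norm{A'}_2\big).
\]
No factor depending on $r$ or on the number of edges may be lost along the way.

\subsection{Previous Work}

For sparse models, the standard tool is the primal-dual witness of \citet{W09}, which \citet{RWRY} combined with Brouwer's theorem to treat the graphical lasso. \citet{VPF} give a general theory of model consistency that includes the nuclear norm. Two lines of work are closer to the quantitative statement needed here.

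\subsubsection*{Constrained auxiliary programs}

CPW treat the case $m=0$. They analyse a non-convex program over the low-rank variety with additional constraints, pass to a convex program on the tangent space at its solution, and then remove the constraints. They use Brouwer's theorem, resolvent perturbation bounds, and Fisher information conditions over a neighbourhood of tangent spaces. FJM report that their proof follows this route, with further complications due to the conditional likelihood and the rectangular parameter.

\subsubsection*{A chart and a fixed point}

The most direct earlier argument that we know is due to \citet{PS}. For a related estimator with a symmetric parameter and no inputs, they parametrise the rank-$r$ variety by an explicit chart and solve the stationarity equations by Brouwer's theorem. Their conditions, like ours, involve only the true tangent space. Their theorem does not cover \eqref{est}, and its sample size grows quadratically in $p$.

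\subsection{Suggested Approach}

Let $\I:\E\to\E$ be the Hessian of $f$ at $\Theta^*$, that is, the Fisher information. With $\Delta_S=S-S^*$ and $\Delta_L=L-L^*$, consider
\begin{equation}\label{path}
F_t(S,L)=tF(S,L)+\frac{1-t}{2}\big(\ip{\Delta_S}{\I\Delta_S}+\ip{\Delta_L}{\I\Delta_L}\big),\qquad 0<t\le1 .
\end{equation}
The reason for using $\I$ in the quadratic is that the linear part of the optimality conditions becomes
\[
\big(\I(\Delta_S-t\Delta_L),\ \I(\Delta_L-t\Delta_S)\big).
\]
Decreasing $t$ only weakens the coupling between the two components. The assumptions made for $t=1$ therefore serve for every $t$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Identifiability}

Let $P$ and $Q$ be the orthogonal projectors onto the column and row spaces of $L^*$, and put $\Pj_\perp A=(I-P)A(I-Q)$. The incoherence parameters of \citet{CSPW} are
\begin{align*}
\xi&=\max\{\norm{A}_\infty:\ \Pj_\perp A=0,\ \norm{A}_2\le1\},\\
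\mu&=\max\{\norm{A}_2:\ \operatorname{supp}A\subseteq\operatorname{supp}S^*,\ \norm{A}_\infty\le1\}.
\end{align*}
The tangent spaces within $\E$ are
\[
\Omega=\{A\in\E:\operatorname{supp}A\subseteq\operatorname{supp}S^*\},\qquad T=\{A\in\E:\Pj_\perp A=0\}.
\]
We write $\Pj_\Omega,\Pj_{\Omega^\perp},\Pj_T,\Pj_{T^\perp}$ for the orthogonal projections within $\E$.

A subgradient $G$ of the nuclear norm enters the optimality conditions only through $\sym G$. We accordingly measure the tangential and normal parts of $A\in\E$ by their smallest representatives:
\begin{align*}
\norm{A}_T&=\min\{\norm{G}_2:\ \sym G=\Pj_TA\},\\
\norm{A}_\perp&=\min\{\norm{N}_2:\ \sym N=\Pj_{T^\perp}A,\ N=\Pj_\perp N\}.
\end{align*}
These are seminorms, finite by Lemma~\ref{lem:proj}. When $m=0$, or when no symmetry is imposed, they are exactly the quantities $\norm{\Pj_TA}_2$ and $\norm{\Pj_{T^\perp}A}_2$ of CPW.

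Fix $\alpha,\beta>0$ and $\nu\in(0,\frac12]$. Set $\delta=(1-2\nu)\alpha$ and $\C=\frac{\nu\alpha}{\beta(2-\nu)}$.

\medskip\noindent\textbf{Assumption 1.} $\xi\mu\le\C^2/6$ and $\gamma\in[3\xi/\C,\ \C/(2\mu)]$.

\medskip\noindent\textbf{Assumption 2.} For all $A\in\Omega$ and $A'\in T$,
\begin{align*}
\norm{\Pj_\Omega\I A}_\infty&\ge\alpha\norm{A}_\infty,&\norm{\Pj_{\Omega^\perp}\I A}_\infty&\le\delta\norm{A}_\infty,&\norm{\I A}_2&\le\beta\norm{A}_2,\\
\norm{\I A'}_T&\ge\alpha\norm{A'}_2,&\norm{\I A'}_\perp&\le\delta\norm{A'}_2,&\norm{\I A'}_\infty&\le\beta\norm{A'}_\infty .
\end{align*}
CPW impose the second line on all tangent spaces near $T$. We need it only at $T$.

\subsection{Consistency}

Following FJM, let $\psi_Z=\norm{\Sigma^n_Z}_2$, $\psi_X=\norm{\Sigma}_2$, $\phi=\norm{\Theta^*_{ZX}}_2$, and
\begin{gather*}
\psi=\frac32\psi_X\sqrt{1+2\frac{\psi_Z}{\psi_X}\Big(1+\frac94\psi_X\phi\Big)^2},\qquad
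W=Q_1\min\Big(\frac1{6\psi_X},\frac\phi4,\frac{Q_2}{\psi_X\psi^2}\Big),\\
M=\max\Big(1,\frac{\psi_Z}{4\psi_X}\big(1+\sqrt{m/p}\big)^2\Big),\qquad
\lambda_n=\frac{Q_3}{\xi}\sqrt{\frac{256\psi_X^2pM}{n}} .
\end{gather*}
Our constants, which are not optimised, are
\begin{gather*}
Q_1=\frac{\alpha}{4Q_3},\qquad Q_2=\frac{\nu\alpha}{2^{12}},\qquad Q_3=\frac{8(1+\psi_X\phi)}{\nu},\\
Q_4=\frac4\alpha\max\Big(\frac{\psi^2}{Q_2},\kappa\Big),\qquad Q_5=\frac{3\C}{\alpha},\qquad Q_6=\frac{64Q_3}{\alpha}.
\end{gather*}

\begin{theorem}[Algebraic Consistency]\label{main}
In model \eqref{model}, let Assumptions 1 and 2 hold, together with
\begin{enumerate}[(a)]
\item $n\ge\dfrac{pM}{\xi^4}\max\Big(2,\dfrac{256\psi_X^2}{W^2}\Big)$;
\item $\sigma\ge Q_4\lambda_n/\xi^2$;
\item $\theta\ge Q_5\lambda_n/\mu$.
\end{enumerate}
Then, with probability greater than $1-\max\big(2e^{-pM},e^{-4\psi_XpM/\psi_Z}\big)$, problem \eqref{est} has a unique minimiser, and
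\begin{enumerate}
\item $\sign(\hat S)=\sign(S^*)$ and $\rank(\hat L)=\rank(L^*)$;
\item $g_\gamma(\hat S-S^*,\hat L-L^*)\le\dfrac{Q_6\psi_X}{\xi}\sqrt{\dfrac{pM}{n}}$.
\end{enumerate}
\end{theorem}

The proof gives slightly more. Condition (b) is needed only with $\xi$ in place of $\xi^2$, and only the third term of the minimum in $W$ is used.

The ratio $\kappa$ is used once, to ensure that $\sigma_X>4\lambda_n/\alpha$ and hence that $\hat L_X\succeq0$. A lower bound on $\sigma$ alone does not bound $\sigma_X$, because most of $L^*$ may lie in its lower block. One can delete $\kappa$ from $Q_4$ whenever $\kappa\le\xi^{-2}$. One can also delete it, whatever its value, if the constraint $L_X\succeq0$ is dropped from the estimator.

Finally, it may seem simpler to ignore symmetry and impose CPW's conditions on the Kronecker product formula for the Hessian, acting on all of $\R^{(p+m)\times p}$. Under that reading the theorem is false (Proposition~\ref{prop:ex}).

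\section{Discussion}

The correct support and rank follow from the optimality conditions at any minimiser near the truth, and the path \eqref{path} shows that the minimiser is near the truth. The curvature of the low-rank variety enters only through an elementary bound on a truncated singular value decomposition. The conditional likelihood adds little work, since Cauchy's estimate controls all its higher derivatives at once. Beyond textbook facts, the only outside result used is the tail bound for the singular values of a Gaussian matrix.

Some questions remain. We have not compared our constants with those in FJM's supplement, and we do not know whether $\kappa$ can always be removed. If Assumption~2 is stated on $\E$ with the plain spectral norms of $\Pj_T\I A'$ and $\Pj_{T^\perp}\I A'$, it implies our inequalities with $\alpha/\sqrt2$ and $2\delta$. For $m>0$ we therefore cover that variant only with this extra margin, and we do not know whether the margin is necessary.

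\appendix
\section*{Supplementary Materials}

Sections \ref{sec:lik} to \ref{sec:proof} prove Theorem~\ref{main}. Section~\ref{sec:ex} contains the example and is not needed for the proof. We write $\lambda=\lambda_n$.

\section{Properties of the Likelihood}\label{sec:lik}

With $B_\Theta=\Theta_{ZX}\Theta_X^{-1}$, the gradient of $f$ on $\E$ is
\[
\nabla f(\Theta)=(\Sigma_X^n;2\Sigma^n_{ZX})+\Phi(\Theta),\qquad
\Phi(\Theta)=\big(-\Theta_X^{-1}-B_\Theta^T\Sigma_Z^nB_\Theta;\ 2\Sigma_Z^nB_\Theta\big).
\]
Differentiating again gives
\begin{equation}\label{hess}
\I A=\sym(\Gamma A\Sigma),\qquad
\Gamma=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix}+2\begin{pmatrix}-B^T\\I\end{pmatrix}\Sigma_Z^n\begin{pmatrix}-B&I\end{pmatrix}\succeq0 .
\end{equation}
The analogous formula holds at every $\Theta$, so $f$ is convex. Assumption~2 forces $\Sigma_Z^n\succ0$: if $\Sigma^n_Zy=0$ and $v\neq0$ is in the row space of $L^*$, then $(0;yv^T)\in T$ is annihilated by $\I$, so $y=0$. Hence $\I$ is positive definite and $f$ is strictly convex.

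\begin{lemma}\label{lem:taylor}
For $A\in\E$, we have $\norm{\I A}_2\le2\psi^2\norm{A}_2$. If $\norm{A}_2\le1/(6\psi_X)$, then
\[
\norm{\nabla f(\Theta^*+A)-\nabla f(\Theta^*)-\I A}_2\le12\psi_X\psi^2\norm{A}_2^2 .
\]
\end{lemma}

\begin{proof}
Let $\Theta=\Theta^*+zA$, with $z$ complex and $|z|\,\norm{A}_2\le1/(3\psi_X)$. The Neumann series gives $\norm{\Theta_X^{-1}}_2\le\frac32\psi_X$, whence $1+\norm{B_\Theta}_2\le\frac32(1+\psi_X\phi)$. So $\Phi(\Theta)$ is analytic in $z$, with
\[
\norm{\Phi(\Theta)}_2\le\tfrac32\psi_X+\psi_Z(1+\norm{B_\Theta}_2)^2\le\frac{2\psi^2}{3\psi_X}.
\]
By Cauchy's estimate, its $k$th Taylor coefficient has norm at most $2\psi^2(3\psi_X)^{k-1}\norm{A}_2^k$. Take $k=1$ for the first claim, and sum over $k\ge2$ for the second.
\end{proof}

The self-adjoint operator $\Pj_\Omega\I$ on $\Omega$ has all its eigenvalues at least $\alpha$, by Assumption~2 applied to its eigenvectors. For $A=(I;0)\in\Omega$, this gives $\alpha p\le\ip{A}{\I A}\le p\norm{\I A}_2$. Thus $\alpha\le\min(\beta,2\psi^2)$ and $\C\le\frac13$. Since $\mu\ge1$, Assumption~1 yields
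\begin{equation}\label{small}
9\xi\le\gamma\le\mu\gamma\le\tfrac16 .
\end{equation}

\begin{lemma}\label{lem:noise}
Let $s=\sqrt{pM/n}\le1/\sqrt2$. With the probability stated in Theorem~\ref{main},
\[
\norm{\nabla f(\Theta^*)}_2\le32(1+\psi_X\phi)\psi_Xs .
\]
\end{lemma}

\begin{proof}
We use the following bound \citep[Theorem II.13]{DS}. For an $a\times b$ standard Gaussian matrix with $a\ge b$, and $u>0$, each of the events $s_{\max}>\sqrt a+\sqrt b+u$ and $s_{\min}<\sqrt a-\sqrt b-u$ has probability at most $e^{-u^2/2}$.

The residuals $\zeta_i=(Y_X)_i+B^T(Y_Z)_i$ are independent $\mathcal N(0,\Sigma)$ vectors. Put $\Sigma_\zeta=\frac1n\sum_i\zeta_i\zeta_i^T$ and $K=\frac1n\sum_i(Y_Z)_i\zeta_i^T$. Then
\[
\nabla f(\Theta^*)=(\Sigma_\zeta-\Sigma-B^TK-K^TB;\ 2K).
\]
Taking $u=2\sqrt{pM}$ gives $\norm{\Sigma_\zeta-\Sigma}_2\le(6s+9s^2)\psi_X\le13\psi_Xs$, except with probability $2e^{-2pM}$.

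Next, $K$ has the law of $n^{-1/2}(\Sigma_Z^n)^{1/2}G\Sigma^{1/2}$, where $G$ is $m\times p$ standard Gaussian. Let $q=4\psi_XpM/\psi_Z\ge(\sqrt p+\sqrt m)^2$. Taking $u=2\sqrt q$ gives $\norm{K}_2\le6\psi_Xs$, except with probability $e^{-2q}$. Finally, $\norm{B}_2\le\psi_X\phi$, and $2e^{-2pM}+e^{-2q}<\max(2e^{-pM},e^{-q})$ because $pM,q\ge1$.
\end{proof}

\section{Three Facts from Linear Algebra}

The first fact accounts for the symmetry of the upper block.

\begin{lemma}\label{lem:proj}
For $A\in\E$, both $\norm{A}_\perp$ and $\norm{\Pj_{T^\perp}A}_2$ are at most $2\norm{\Pj_\perp A}_2$. In particular, $\norm{A}_\perp\le2\norm{A}_2$ and $\norm{A}_T\le3\norm{A}_2$.
\end{lemma}

\begin{proof}
Rotate the $X$ coordinates so that $Q=\diag(I_r,0)$. Split the rows into blocks of sizes $r,p-r,m$ and the columns into blocks of sizes $r,p-r$. The second block row and column of $L^*$ vanish. Let $J=\diag(\sqrt2I_r,I,I)$, and let $\Pi$ project onto the orthogonal complement of the column space of $JL^*$. With $A_2$ the second block column of $A$, set
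\[
V=\Pi JA_2,\qquad N=\begin{pmatrix}0&JV\end{pmatrix}.
\]
Since $\Pi JP=0$, we have $N=\Pj_\perp N$ and $\norm{V}_2\le\sqrt2\norm{\Pj_\perp A}_2$.

The middle block of $V$ is the symmetric matrix $A_{22}$. So $\sym N$ has second block column $J^{-1}V$, and its only other non-zero block is $V_1^T/\sqrt2$. The second block column of $A-\sym N$ is $J^{-1}(I-\Pi)JA_2$, whose columns lie in the range of $P$. Thus $A-\sym N\in T$. As $\sym N\perp T$, we get $\sym N=\Pj_{T^\perp}A$. Both $N$ and $\sym N$ have norm at most $\sqrt2\norm{V}_2$.
\end{proof}

The second fact concerns a matrix of arbitrary rank near $L^*$. After a second-order correction, its normal component is close to the tail of its singular value decomposition, with a small \emph{relative} error.

\begin{lemma}\label{lem:svd}
Let $L=L^*+\Delta\in\E$ with $\norm{\Delta}_2\le\varepsilon\sigma$ and $\varepsilon<1$. Let $R$ be what remains of $L$ after its $r$ leading singular triples are removed.
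\begin{enumerate}[(i)]
\item If $G\in\partial\norm{L}_*$, then $\ip{G}{R}=\norm{R}_*$ and $\norm{G-PGQ-\Pj_\perp G}_2\le4\varepsilon$.
\item There is $\Delta'\in\E$ with $\norm{\Delta-\Delta'}_2\le12\varepsilon^2\sigma$ and $\norm{\Pj_\perp\Delta'-R}_*\le8\varepsilon\norm{R}_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat P,\hat Q$ project onto the $r$ leading left and right singular vectors of $L$. By Weyl's inequality, the leading $r$ singular values are positive and $R=L(I-\hat Q)$ has norm at most $\varepsilon\sigma$. Since $Q$ and $\hat Q$ have equal rank, we obtain the familiar bound \citep[cf.][]{Wedin}
\begin{equation}\label{angle}
\norm{\hat Q-Q}_2=\norm{Q(I-\hat Q)}_2\le\sigma^{-1}\norm{L^*(I-\hat Q)}_2\le2\varepsilon .
\end{equation}
Likewise, $\norm{\hat P-P}_2\le2\varepsilon$.

(i) We have $\norm{G}_2\le1$, and $Gv=u$, $G^Tu=v$ for each singular pair $(u,v)$ of $L$ with positive singular value. Hence $\ip GR=\norm R_*$ and $\hat PG=G\hat Q$. It remains to note that
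\[
G-PGQ-\Pj_\perp G=(2P-I)(PG-GQ),\qquad \norm{PG-GQ}_2\le4\varepsilon .
\]

(ii) Let $\bar R=R+(R_X^T\hat Q;0)$. Its upper block is $L_X-\hat QL_X\hat Q$, so $\bar R\in\E$. Its spectral and nuclear norms are at most twice those of $R$. Since $L-\bar R=(L-\bar R)\hat Q$,
\[
\norm{\Pj_\perp(\Delta-\bar R)}_2=\norm{(I-P)(\Delta-\bar R)\hat Q(I-Q)}_2\le3\varepsilon\sigma\cdot2\varepsilon .
\]
Set $\Delta'=\Delta-\Pj_{T^\perp}(\Delta-\bar R)$. Lemma~\ref{lem:proj} gives the first bound. For the second, compare $\Pj_\perp\Delta'=(I-P)\bar R(I-Q)$ with $R=(I-\hat P)\bar R(I-\hat Q)$. They differ by at most $4\varepsilon\norm{\bar R}_*$ in nuclear norm.
\end{proof}

The third fact is a version of CPW's Proposition~3.3, obtained by the same calculation.

\begin{lemma}\label{lem:lin}
Let Assumptions 1 and 2 hold, and let $t\in[0,1]$. Let $A_S\in\Omega$, $A_L\in T$ and $E_S,E_L\in\E$ satisfy
\[
\norm{A_S}_\infty\le\gamma,\qquad\norm{A_L}_T\le1,\qquad\norm{E_S}_\infty\le\nu\gamma/12,\qquad\norm{E_L}_2\le\nu/36 .
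\]
There is exactly one pair $(D_S,D_L)\in\Omega\times T$ such that
\begin{equation}\label{lin}
\begin{aligned}
\I(D_S-tD_L)+A_S+E_S+N_S&=0,\\
\I(D_L-tD_S)+A_L+E_L+\sym N_L&=0
\end{aligned}
\end{equation}
for some $N_S\in\Omega^\perp$ and $N_L=\Pj_\perp N_L$. It satisfies $g_\gamma(D_S,D_L)\le3/\alpha$, and one can take $g_\gamma(N_S,N_L)\le1-\nu/6$.
\end{lemma}

\begin{proof}
For $(D_S,D_L)\in\Omega\times T$, put $d=\alpha\,g_\gamma(D_S,D_L)$. As $\beta\C\le\frac23\nu\alpha$, the cross terms obey
\[
\frac{\norm{\I D_L}_\infty}{\gamma}\le\frac{\beta\xi}{\gamma\alpha}\,d\le\frac{2\nu}9d,\qquad
\norm{\I D_S}_2\le\frac{\beta\mu\gamma}{\alpha}\,d\le\frac\nu3d .
\]
Project the two equations of \eqref{lin} onto $\Omega$ and $T$ respectively. This gives a square linear system in $(D_S,D_L)$. By Assumption~2 and Lemma~\ref{lem:proj}, any solution satisfies $d\le\nu d+1+\nu/12$, and any solution of the homogeneous system satisfies $d\le\nu d$. There is therefore a unique solution, and $d\le(1+\nu/12)/(1-\nu)\le3$.

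Now choose $N_S$ and $N_L$ of least norm to cancel the normal components. The same bounds give
\[
g_\gamma(N_S,N_L)\le\Big(1-2\nu+\frac{2\nu}3\Big)d+\frac\nu{12}\le\Big(1-\frac\nu3\Big)\Big(1+\frac\nu{12}\Big)+\frac\nu{12}\le1-\frac\nu6 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

Put $\rho=4\lambda/\alpha$, which is the error bound claimed in the theorem, and $\tau=\nu\gamma\alpha/(2^{15}\psi^2)$. By \eqref{small} and $\alpha\le2\psi^2$, we have $Q_2\xi/\psi^2\le\tau\le2^{-14}\nu\gamma$. We work on the event of Lemma~\ref{lem:noise}, which applies by (a). Substituting the constants gives
\begin{equation}\label{det}
\norm{\nabla f(\Theta^*)}_2\le\frac{\nu\gamma\lambda}{36},\qquad\rho\le\frac{\tau}{\psi_X},\qquad\rho\le\tau\sigma,\qquad\rho<\sigma_X,\qquad\gamma\rho<\theta .
\end{equation}
The first inequality uses $\gamma\ge9\xi$. The second uses (a) in the form $\lambda\le Q_3\xi W$, the next two use (b), and the last uses (c). The rest of the proof is deterministic.

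We drop the constraint $L_X\succeq0$ for now. Let
\[
x(S,L)=\max(\norm{\Delta_S}_2,\norm{\Delta_L}_2),\qquad\mathcal B=\{(S,L)\in\E^2:x(S,L)\le2\rho\}.
\]
On $\mathcal B$ we have $\norm{\Delta_S-\Delta_L}_2\le4\rho\le1/(6\psi_X)$, so $S_X-L_X\succ0$ and Lemma~\ref{lem:taylor} applies.

\subsection{A forbidden range of errors}

\begin{proposition}\label{prop:gap}
Let Assumptions 1 and 2 and \eqref{det} hold, and let $0<t\le1$. If $(S,L)$ minimises $F_t$ on $\mathcal B$ and $x(S,L)<2\rho\sqrt t$, then
\[
S\in\Omega,\qquad\rank L=r,\qquad x(S,L)\le g_\gamma(\Delta_S,\Delta_L)\le t\rho .
\]
\end{proposition}

\begin{proof}
Let $e=\nabla f(S-L)-\I(\Delta_S-\Delta_L)$. The point $(S,L)$ is interior to $\mathcal B$, so there are $G_S\in\E\cap\partial\norm S_1$ and $G_L\in\partial\norm L_*$ with
\[
\I(\Delta_S-t\Delta_L)+te+t\lambda\gamma G_S=0,\qquad\I(\Delta_L-t\Delta_S)-te+t\lambda\sym G_L=0 .
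\]
Apply Lemma~\ref{lem:svd} with $\varepsilon=2\rho\sqrt t/\sigma\le2\tau$ to obtain $R$ and $\Delta'$, and put $c=\Delta_L-\Delta'$. After division by $t\lambda$, the last display says that the pair $(\Delta_S,\Delta')/(t\lambda)$ satisfies the equations \eqref{lin}, with $(\gamma\Pj_{\Omega^\perp}G_S,\Pj_\perp G_L)$ in place of $(N_S,N_L)$ and with the data
\begin{align*}
A_S&=\gamma\Pj_\Omega G_S,&E_S&=(e-\I c)/\lambda,\\
A_L&=\sym(PG_LQ),&E_L&=(\I c/t-e)/\lambda+\sym(G_L-PG_LQ-\Pj_\perp G_L).
\end{align*}

These data meet the requirements of Lemma~\ref{lem:lin}. The upper block of $PG_LQ$ has its rows and columns in the range of $Q$, so $A_L=A_LQ\in T$ and $\norm{A_L}_T\le1$. Lemmas~\ref{lem:taylor} and~\ref{lem:svd} and \eqref{det} give
\[
\norm e_2\le\frac{\nu\gamma\lambda}{36}+192\psi_X\psi^2\rho^2\le\frac{\nu\gamma\lambda}{18},\qquad
\norm c_2\le48\tau t\rho,\qquad\frac{\norm{\I c}_2}t\le\frac{\nu\gamma\lambda}{36}.
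\]
Hence $\norm{E_S}_\infty\le\nu\gamma/12$ and $\norm{E_L}_2\le\nu\gamma/12+6\varepsilon\le\nu/36$.

Take $D_S,D_L,N_S,N_L$ from Lemma~\ref{lem:lin}, and let $(U_S,U_L)=(\Delta_S,\Delta')/(t\lambda)-(D_S,D_L)$. Subtract the two copies of \eqref{lin} and take the inner product with $(U_S,U_L)$. Since $\I\succeq0$ and $t\le1$,
\begin{align*}
0&\le t\lambda\big(\ip{U_S}{\I U_S}-2t\ip{U_S}{\I U_L}+\ip{U_L}{\I U_L}\big)\\
&=\ip{N_S-\gamma G_S}{\Pj_{\Omega^\perp}S}+\ip{N_L-G_L}{\Pj_\perp\Delta'}\\
&\le-\frac{\nu\gamma}6\norm{\Pj_{\Omega^\perp}S}_1-\Big(\frac\nu6-16\varepsilon\Big)\norm R_* .
\end{align*}
The last line uses $\ip{G_S}{\Pj_{\Omega^\perp}S}=\norm{\Pj_{\Omega^\perp}S}_1$, Lemma~\ref{lem:svd} and $\norm{N_L-G_L}_2\le2$. As $16\varepsilon<\nu/6$, we conclude that $S\in\Omega$ and $R=0$. Since $\varepsilon<1$, the rank of $L$ is exactly $r$.

Lemma~\ref{lem:svd}(ii) now gives $\Delta'\in T$, so the uniqueness in Lemma~\ref{lem:lin} gives $U_S=U_L=0$. Therefore $g_\gamma(\Delta_S,\Delta_L)\le3t\lambda/\alpha+\norm c_2\le t\rho$. Finally, $\norm{\Delta_S}_2\le\mu\norm{\Delta_S}_\infty\le\norm{\Delta_S}_\infty/\gamma$.
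\end{proof}

\subsection{Continuity}

For $0<t<1$, the function $F_t$ is strictly convex, so it has a unique minimiser $(S_t,L_t)$ on the compact set $\mathcal B$. Uniqueness and compactness make this minimiser continuous in $t$. Let $x_t=x(S_t,L_t)$. Comparison with $(S^*,L^*)$ gives
\[
\tfrac12(1-t)\,\lambda_{\min}(\I)\,x_t^2\le t\big(F(S^*,L^*)-F(S_t,L_t)\big).
\]
As $t\to0$, this shows first that $x_t\to0$ and then, by continuity of $F$, that $x_t/\sqrt t\to0$. By Proposition~\ref{prop:gap}, $x_t/\sqrt t$ takes no value in $(\rho,2\rho)$. The intermediate value theorem gives $x_t\le\rho$ for all $t<1$.

Any limit point as $t\to1$ minimises $F$ on $\mathcal B$ and has $x\le\rho$. Being interior, it is a global minimiser. The set of global minimisers is convex and, by Proposition~\ref{prop:gap} with $t=1$, contains no point with $\rho<x<2\rho$. Every minimiser therefore has $x\le\rho$, and hence
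\[
S\in\Omega,\qquad\rank L=r,\qquad g_\gamma(\Delta_S,\Delta_L)\le\rho .
\]
The signs are correct because $\gamma\rho<\theta$. The symmetric matrix $L_X$ has rank at most $r$, and it has $r$ positive eigenvalues because $\rho<\sigma_X$. So $L_X\succeq0$, and restoring this constraint leaves the set of minimisers unchanged. This proves conclusions 1 and 2 for every minimiser.

For uniqueness, let $(S,L)$ and $(S',L')$ be minimisers. Each convex term of $F$ is affine on the segment between them. Thus $A=L-L'=S-S'\in\Omega$, by strict convexity of $f$, and $\norm{L+L'}_*=\norm L_*+\norm{L'}_*$. The midpoint is a minimiser, so $(L+L')/2$ has a compact singular value decomposition $\hat U\hat D\hat V^T$ of rank $r$. The matrix $\hat U\hat V^T$ is then a subgradient of the nuclear norm at both $L$ and $L'$, which forces $A=A\hat V\hat V^T$. By \eqref{angle} with $\varepsilon=\tau$,
\[
\norm A_\infty\le\norm{AQ}_\infty+2\tau\norm A_2\le\mu(\xi+2\tau)\norm A_\infty .
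\]
Since $\mu(\xi+2\tau)<1$ by \eqref{small}, $A=0$. \qed

\section{Why Symmetry Cannot Be Ignored}\label{sec:ex}

\begin{proposition}\label{prop:ex}
Read Assumption 2 with the operator $A\mapsto\Gamma A\Sigma$ of \eqref{hess} in place of $\I$, with tangent spaces in $\R^{(p+m)\times p}$, and with the spectral norms of the orthogonal projections. For large $k$, there are models with $p=m=2k$ and $r=1$ that satisfy both assumptions, with $\gamma=3\xi/\C$, fixed $\alpha,\beta,\nu$ and bounded $\psi_X,\psi_Z,\phi$, and that have the following property. For any fixed $Q_3,Q_6>0$, if $n$ grows fast enough with $k$, the probability that conclusions 1 and 2 both hold tends to zero.
\end{proposition}

\begin{proof}
Take
\[
S^*=\begin{pmatrix}1&0\\0&1\\0&2\\0&-8\end{pmatrix}\otimes I_k,\qquad
\Sigma_Z^n=\frac1{1600}\begin{pmatrix}4&1\\1&4\end{pmatrix}\otimes I_k .
\]
With $j=k^{-1/2}(1,\dots,1)^T$, let $v=e_1\otimes j$ and $w=e_2\otimes j$ in $\R^p$, and let $u=e_3\otimes j$ in $\R^{p+m}$. Set $L^*=\sigma_0\big(u+(v;0)/k\big)v^T$. Then $\mu\le3$ and $\xi=O(k^{-1/2})$.

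At $\sigma_0=0$ we have $\Sigma=I$ and
\[
\Gamma^{-1}=S^*{S^*}^T+\diag\big(0,(2\Sigma_Z^n)^{-1}\big),\qquad\Gamma u=\frac{4e_3+e_4}{800}\otimes j,\qquad\Gamma S^*=(I;0).
\]
The absolute row sums of $\Gamma^{-1}$ are below $360$, so multiplication by $\Gamma$ has gain at least $1/360$ in both the entrywise and the spectral norm. It is also bounded in both norms, uniformly in $k$, and it maps the matrices supported on $\operatorname{supp}S^*$ to themselves. On the tangent space at $uv^T$, its normal part has operator norm $1/800$, so its tangential gain is at least $1/360-1/800$. The assumption therefore holds with strict slack for $\alpha=0.0015$, $\nu=1/20$ and a fixed $\beta$. For large $k$ and small enough $\sigma_0=\sigma_0(k)\to0$, it persists for the actual model, even over CPW's neighbourhood of tangent spaces. Assumption~1 holds because $\xi\mu\to0$.

Let $n$ be so large that $\lambda=o(\sigma_0/k)$. Suppose that both conclusions hold, together with the event of Lemma~\ref{lem:noise}, whose probability tends to one. Then $\norm{\Delta_L}_2=O(\lambda)$, while $\norm{\Delta_S}_2$ and $\norm{\nabla f(\Theta^*)}_2$ are $O(\xi\lambda)=o(\lambda)$. Write $\hat L=y\hat v^T$ with $\hat v=v+o(1)$ a unit vector. Then $y=(a\hat v;y_Z)$ with $a>0$, and $y/\norm y=u+o(1)$, so $a=o(\norm y)$.

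For small $\eta\ge0$, keep $\hat S$ fixed and consider the feasible curve
\[
L(\eta)=\hat L-\eta A+\frac{\eta^2}{a}(ww^T;0),\qquad A=(\hat vw^T;0)+S^*w\hat v^T .
\]
Its upper block is $a(\hat v-\eta w/a)(\hat v-\eta w/a)^T\succeq0$. We have $\norm{L(\eta)}_*\le\norm{y-\eta S^*w}+\eta+O(\eta^2)$ and $u^TS^*w=2$. So the right derivative of the penalty at $\eta=0$ is at most $(-1+o(1))\lambda$.

In nuclear norm, $A=S^*(vw^T+wv^T)+o(1)$. By Lemma~\ref{lem:taylor} and $\Gamma S^*=(I;0)+o(1)$, the derivative of the likelihood term is
\[
\ip{\nabla f(\hat S-\hat L)}{A}=-2v^T(\Delta_L)_Xw+o(\lambda).
\]
Since $L^*w=0$, we have $|v^T(\Delta_L)_Xw|\le(a/\norm y)\norm{\Delta_Lw}=o(\lambda)$. For large $k$ the objective thus decreases along the curve, which contradicts optimality.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chandrasekaran et~al.(2012)]{CPW}
V.~Chandrasekaran, P.~A. Parrilo and A.~S. Willsky (2012). Latent variable graphical model selection via convex optimization. \emph{Annals of Statistics} 40, 1935--1967.

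\bibitem[Chandrasekaran et~al.(2011)]{CSPW}
V.~Chandrasekaran, S.~Sanghavi, P.~A. Parrilo and A.~S. Willsky (2011). Rank-sparsity incoherence for matrix decomposition. \emph{SIAM Journal on Optimization} 21, 572--596.

\bibitem[Davidson and Szarek(2001)]{DS}
K.~R. Davidson and S.~J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.

\bibitem[Frot et~al.(2015)]{FJM}
B.~Frot, L.~Jostins and G.~McVean (2015). Graphical model selection for Gaussian conditional random fields in the presence of latent variables. arXiv:1512.06412.

\bibitem[Peng and Shen(2026)]{PS}
C.~Peng and X.~Shen (2026). Robust latent variable graphical models: exact recovery and fundamental limits. arXiv:2610.27010.

\bibitem[Ravikumar et~al.(2011)]{RWRY}
P.~Ravikumar, M.~J. Wainwright, G.~Raskutti and B.~Yu (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electronic Journal of Statistics} 5, 935--980.

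\bibitem[Vaiter et~al.(2014)]{VPF}
S.~Vaiter, G.~Peyr\'e and J.~M. Fadili (2014). Model consistency of partly smooth regularizers. arXiv:1405.1004.

\bibitem[Wainwright(2009)]{W09}
M.~J. Wainwright (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Transactions on Information Theory} 55, 2183--2202.

\bibitem[Wedin(1972)]{Wedin}
P.-\AA. Wedin (1972). Perturbation bounds in connection with singular value decomposition. \emph{BIT} 12, 99--111.

\end{thebibliography}
\end{document}
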